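\documentclass[english,smallcondensed]{svjour3}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\usepackage{babel}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\rel}[1]{\mathrm{#1}}

\begin{document}
\title{Classifying the weight scalings of relational logistic regression models: convergence or universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
As the domain size $n$ grows, the weights of a relational logistic regression model can be left unchanged, divided by the number of tuples they aggregate, or rescaled by some other function. Asymptotic probabilities are known to exist for the second, proportional, choice. We classify all scaling functions definable from arithmetic and exponentiation. Asymptotic probabilities exist for all models if and only if the relations are at most unary or the scaled weights exceed the proportional ones by a factor of at most $n^{o(1)}$. Beyond this threshold the formalism is universal, even if all auxiliary relations are at most binary. Limits may fail to exist, they cannot be approximated by any algorithm when they do, and for each signature one fixed model has every projective family of distributions as its limit, according to the value of a single weight. We also determine exactly which families unscaled models generate up to vanishing total variation distance. They are the exchangeable families that uniform constant-depth threshold circuits can sample, given logarithmically many digits of a real constant. In particular, unscaled models with auxiliary relations can emulate every power-law scaling.
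\end{abstract}

\subsubsection*{Keywords}

Relational logistic regression, Scaling by domain size, Convergence laws, Projective families of distributions, Threshold circuits

\section{Introduction}

A statistical relational model is a finite template that defines a probability distribution on every finite domain. Its parameters are often fitted on one domain and used on a much larger one, so it matters how its predictions depend on the domain size $n$. In formalisms based on weighted formulas this dependence is strong, because each weight is multiplied by a count that grows with $n$. Poole et al.\ (2014) documented the effect for Markov logic networks and for the relational logistic regression models (RLRs) of Kazemi et al.\ (2014). For Markov logic, Jain et al.\ (2010) proposed to learn each weight as a function of $n$, while Mittal et al.\ (2019) prescribed such a function.

Weitk\"amper (2021a) brought weight scaling to RLRs. If every weight is divided by the number of tuples it aggregates, counts become proportions. The resulting domain-size aware RLRs (DA-RLRs) have asymptotic probabilities that are computable and depend on the weights. He also argued that some applications call for raw counts, and introduced mixed RLRs, which combine both kinds of aggregation.

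This leaves two basic questions. Which scalings guarantee that asymptotic probabilities exist? And what can a model do on large domains under the other scalings, including the raw weights? The familiar examples suggest that such a model saturates and forgets its parameters. We will see that it can instead carry out arbitrary computations.

\subsection{Aims of the Paper}

We measure a scaling by its \emph{gain}, the factor by which the scaled weights exceed the proportional ones. DA-RLRs have gain $1$, and an ordinary RLR has gain $n^{k}$ on a formula that aggregates over $k$ variables.

Our first aim is to locate the exact boundary of convergence. For gains definable from arithmetic and exponentiation, Theorem \ref{thm:class} gives the following classification.
\begin{center}
\begin{tabular}{l|ll}
 & gain at most $n^{o(1)}$ & any other gain\\
\hline
arity at most 1 & every model converges & every model converges\\
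arity 2 or more & every model converges & universal
\end{tabular}
\end{center}

Our second aim is to describe the last case (Theorem \ref{thm:universal}). A gain of $n^{\varepsilon}$, for any $\varepsilon>0$, admits binary models with integer weights that do not converge, and it makes the limits that do exist impossible to approximate. Moreover, for each signature there is one model with one free weight whose limits are \emph{all} projective families of distributions over that signature. No exchangeable formalism can have more limits than this.

Our third aim is to characterise the whole distribution of an ordinary or mixed RLR on large domains. We show that, with auxiliary relations and up to vanishing total variation distance, these models generate exactly the exchangeable families that can be sampled by constant-depth threshold circuits, in a precise uniform sense (Theorem \ref{thm:capture}). All positive power gains give this same class, and it contains the families of all DA-RLRs.

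\subsection{Prior Research on Scaling and Convergence}

Convergence results for directed relational models begin with Jaeger (1998). For aggregation that is continuous in the proportions and does not change with $n$, the result on DA-RLRs has been generalised by Weitk\"amper (2022) and by Koponen and Weitk\"amper (2023, 2024). Adam-Day et al.\ (2024, 2025) prove related laws for logics with averaging and Lipschitz connectives. Our treatment of small gains is a quantitative form of the argument that underlies this line of work. For thresholds and sums, convergence is known when critical parameter values are avoided (Keisler and Lotfallah 2009; Koponen 2020; Adam-Day et al.\ 2023). We make no such exclusion, except in Proposition \ref{prop:generic}. For Markov logic, Koponen (2025) discusses what should count as the right rescaling, and Tousinejad and Koponen (2026) analyse a class of networks with and without scaling.

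Projective families were introduced to the field and characterised by Jaeger and Schulte (2018, 2020). The limits obtained so far for directed formalisms, such as probabilistic logic programs (Weitk\"amper 2021b), form a small subclass of them.

Several ideas in our constructions come from elsewhere. Using randomness to define a linear order, and thereby to capture a complexity class, is due to Hella et al.\ (1996) and to Eickmeyer and Grohe (2011). Grohe (2023) relates graph neural networks to threshold circuits. Refuting convergence by interpreting a segment of arithmetic is a classical method (see Shelah and Spencer 1988), which Haber et al.\ (2025) applied to first-order logic with equicardinality. Storing an infinite sequence in the digits of one weight goes back to Siegelmann and Sontag (1994).

These arguments rely on exact operations such as comparing two counts. For ordinary RLRs such operations are available, and the bare failure of convergence is then to be expected. At gain $n^{\varepsilon}$ they are not available. Every intermediate value has to be stored in random atoms, and the sampling noise is far larger than the effect of changing a count by one. The main technical work of this paper is to recover exact arithmetic from below this noise with binary relations alone.

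\section{Relational Logistic Regression and its Scalings}

This section fixes our conventions and places the known variants of RLRs in one framework.

\subsection{Terminology}

Signatures are finite, relational and single-sorted, without constants or equality. Symbols of arity $0$ are \emph{propositions}. A signature or model is \emph{monadic} if all its arities are at most $1$, and \emph{binary} if they are at most $2$. We write $[n]=\{0,\dots,n-1\}$ and $\sigma(t)=e^{t}/(1+e^{t})$, and $\log$ has base $2$. For a quantifier-free formula $\psi(\vec{x},\vec{y})$ and a structure on $[n]$, we denote by $\|\psi\|_{\vec{y}}(\vec{a})$ the proportion of all tuples $\vec{b}\in[n]^{|\vec{y}|}$ that satisfy $\psi(\vec{a},\vec{b})$. We drop the subscript when it is clear.

A \emph{family} over $\mathcal{L}$ is a sequence $(\mathcal{P}_{n})$ of distributions on the $\mathcal{L}$-structures with domain $[n]$. It is \emph{exchangeable} if each $\mathcal{P}_{n}$ is invariant under permutations of $[n]$. It is \emph{projective} if pulling $\mathcal{P}_{n}$ back along any injection $[k]\to[n]$ gives $\mathcal{P}_{k}$. A \emph{query} is a quantifier-free formula grounded with natural numbers, and a family \emph{converges} if the probability of every query does. The limit probabilities of a convergent exchangeable family define a projective family, its \emph{limit}.

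An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Implicit constants may depend on the model but not on $n$, and inequalities are asserted for large $n$. We use Hoeffding's (1963) inequality in the following form: an average of $N$ independent variables with values in $[-1,1]$ is within $N^{-1/2}\log n$ of its mean with probability $1-n^{-\omega(1)}$, and the same holds for sampling without replacement. It therefore applies to polynomially many averages at once.

A real function is \emph{definable} if it is first-order definable with parameters in $(\mathbb{R},+,\times,\exp)$. This includes every expression built from real constants, arithmetic, $\exp$ and $\log$. That structure is o-minimal (Wilkie 1996). In particular, a definable function of one variable has a limit in $[-\infty,\infty]$ at infinity.

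\subsection{Adaptive RLRs and Scaling Rules}

\begin{definition}
An \emph{adaptive RLR} $T$ is a list of relation symbols $R_{1},\dots,R_{d}$ in which each $R_{j}(\vec{x})$ is labelled with finitely many triples $(\psi_{i},\vec{y}_{i},c_{i})$. Here $\psi_{i}(\vec{x},\vec{y}_{i})$ is a quantifier-free formula in $\top,R_{1},\dots,R_{j-1}$, and the \emph{coefficient} $c_{i}$ is a real function of $n$. The distribution $\mathcal{P}_{T,n}$ is obtained by drawing the relations in order. Given the earlier relations, the atoms $R_{j}(\vec{a})$ are independent and hold with probability
\[
\sigma\Big(\sum_{i}c_{i}(n)\,\|\psi_{i}\|_{\vec{y}_{i}}(\vec{a})\Big).
\]
We say that $T$ is of \emph{power type} if every coefficient has the form $wn^{\gamma}$ with $w,\gamma\in\mathbb{R}$.
\end{definition}

As in Weitk\"amper (2021a), $\vec{y}_{i}$ may contain variables that do not occur in $\psi_{i}$. A symbol with an empty label is called \emph{fair}, since its atoms are independent fair coins. The family of an adaptive RLR is always exchangeable.

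\begin{definition}
A \emph{scaling rule} is a sequence $g=(g_{k})_{k\geq1}$ of positive functions of $n$, its \emph{gains}. We put $g_{0}=1$. A \emph{$g$-RLR} is an adaptive RLR with coefficients $c_{i}=w_{i}\,g_{|\vec{y}_{i}|}$ for real \emph{weights} $w_{i}$. The rule is \emph{flat} if $g_{k}(n)\leq n^{o(1)}$ for every $k$. It is \emph{steep} if there is an $\varepsilon>0$ such that, for every $k\geq1$, we have $g_{k}(n)\geq n^{\varepsilon}$ for all large $n$.
\end{definition}

\begin{example}
Ordinary RLRs are given by the steep rule $g_{k}(n)=n^{k}$, and DA-RLRs by the flat rule $g_{k}(n)=1$. A mixed RLR chooses one of the two for each formula. All three are of power type.
\end{example}

\begin{example}
Let $R$ be a fair unary symbol, and label a proposition $Q$ with $R(y)$ at weight $1$ and $\neg R(y)$ at weight $-1$. The argument of $\sigma$ is $g_{1}(n)(2\|R\|-1)$, which is of order $g_{1}(n)/\sqrt{n}$. In a DA-RLR, $Q$ is asymptotically a coin independent of $R$. In an ordinary RLR, it reports w.h.p.\ whether $R$ holds for a majority.
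\end{example}

A rule is usually specified by one function, either of the domain size or of the number of aggregated tuples.

\begin{definition}
A scaling rule is \emph{definable} if there is a positive definable function $h$ such that $g_{k}(n)=h(n)$ for all $k\geq1$, or $g_{k}(n)=h(n^{k})$ for all $k\geq1$.
\end{definition}

Since $\log h(t)/\log t$ has a limit, every definable rule is either flat or steep.

\section{Scalings with Asymptotic Probabilities}

We first treat the two convergent regimes. Both results hold for all weights, and each formula may have a scaling function of its own.

\subsection{Flat Rules}

\begin{theorem}\label{thm:flat}
Let $T$ be an adaptive RLR with $d$ symbols and coefficient vector $\vec{c}(n)$, and let $C(n)=1+\max_{i}|c_{i}(n)|$. For every query $\chi$ there is a definable function $f_{\chi}$ such that
\[
\mathcal{P}_{T,n}(\chi)=f_{\chi}(\vec{c}(n))+O\big(C(n)^{d}\,n^{-1/2}\big).
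\]
Hence $T$ converges if its coefficients are definable and $C(n)=o(n^{1/(2d)})$.
\end{theorem}

\begin{proof}
Fix $n$ and $\vec{c}=\vec{c}(n)$. Attach an independent uniform variable $U_{R(\vec{a})}\in[0,1]$ to every ground atom over $\mathbb{N}$. An atom is \emph{on} $\vec{a}$ if all its entries occur in $\vec{a}$. We define a random structure $\mathfrak{Y}$ on $\mathbb{N}$, one symbol at a time. For a formula $\psi_{i}$ in the label of $R_{j}$, let $\pi_{i}(\vec{a})$ be the conditional probability of $\psi_{i}(\vec{a},\vec{b})$ in $\mathfrak{Y}$ given the variables $U$ of the atoms on $\vec{a}$, where $\vec{b}$ is any tuple of distinct elements outside $\vec{a}$. Let $R_{j}(\vec{a})$ hold if $U_{R_{j}(\vec{a})}<\sigma(\sum_{i}c_{i}\pi_{i}(\vec{a}))$.

By induction, $\mathfrak{Y}$ is exchangeable and the atoms on $\vec{a}$ are determined by their own variables $U$. Also by induction, $\pi_{i}(\vec{a})$ depends only on the truth values of the earlier atoms on $\vec{a}$, and is obtained from $\vec{c}$ by ring operations and $\sigma$. Indeed, the earlier atoms on $\vec{a}\vec{b}$ form a Bayesian network in which the atoms on $\vec{a}$ are closed under parents. So $\pi_{i}(\vec{a})$ is a finite sum of products of entries of its probability tables. For the same reason, the probability $f_{\chi}(\vec{c})$ of $\chi$ in $\mathfrak{Y}$ is a definable function of $\vec{c}$.

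Now generate $\mathfrak{X}\sim\mathcal{P}_{T,n}$ from the same variables $U$. Let $e_{j}$ be the largest probability with which an atom $R_{j}(\vec{a})$ over $[n]$ differs between $\mathfrak{X}$ and $\mathfrak{Y}$. Given the variables on $\vec{a}$, the events $\psi_{i}(\vec{a},\vec{b})$ and $\psi_{i}(\vec{a},\vec{b}')$ in $\mathfrak{Y}$ are independent and have probability $\pi_{i}(\vec{a})$, except for a proportion $O(1/n)$ of the pairs $(\vec{b},\vec{b}')$ over $[n]$. So in the restriction of $\mathfrak{Y}$ to $[n]$, the proportion $\|\psi_{i}\|(\vec{a})$ has expected distance $O(n^{-1/2})$ from $\pi_{i}(\vec{a})$. Its expected distance from the same proportion in $\mathfrak{X}$ is $O(\sum_{l<j}e_{l})$. Since $\sigma$ is Lipschitz and $U_{R_{j}(\vec{a})}$ is independent of all earlier relations,
\[
e_{j}=O\Big(C(n)\big(n^{-1/2}+\sum_{l<j}e_{l}\big)\Big).
\]
Thus $e_{j}=O(C(n)^{j}n^{-1/2})$, which gives the estimate. If the coefficients are definable, then $f_{\chi}(\vec{c}(n))$ is a bounded definable function of $n$ and therefore converges. \qed
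\end{proof}

\subsection{Monadic Signatures}

In a monadic model with large gain, the fluctuations of the counts affect the limit, and the law of large numbers no longer suffices. We keep these fluctuations as additional real parameters and use o-minimality in several variables. For cell decomposition and dimension we refer to van den Dries (1998, Chapters 3 and 4). In $\mathbb{R}^{0}$, ``almost every'' means ``every''.

\begin{lemma}\label{lem:omin}
Let $f:\mathbb{R}\times\mathbb{R}^{e}\to\mathbb{R}$ be definable. For almost every $z\in\mathbb{R}^{e}$, the value $f(t,z')$ has a limit in $[-\infty,\infty]$ as $(t,z')\to(\infty,z)$.
\end{lemma}

\begin{proof}
Replace $f$ by $f/(1+|f|)$ and substitute $t=1/s$ with $0<s<1$. The graph has dimension $e+1$, so its frontier has dimension at most $e$. Hence the $z$ for which $f$ has infinitely many cluster values at $(0,z)$ form a set of dimension less than $e$. By cell decomposition, every $z$ outside another such set has a neighbourhood $V$ such that $f$ is continuous on $(0,s_{0})\times V$ for some $s_{0}>0$. For those $z$ the set of cluster values is connected. A non-empty finite connected set is a point, and sets of dimension less than $e$ are null. \qed
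\end{proof}

A \emph{chain} of length $k$ with parameter $z\in\mathbb{R}^{e}$ consists of definable functions of real arguments
\[
M_{i}(n,z,b_{1},\dots,b_{i-1})\geq0,\qquad p_{i}(n,z,b_{1},\dots,b_{i-1})\in[0,1]\qquad(1\leq i\leq k)
\]
and $F(n,z,b_{1},\dots,b_{k})\in[0,1]$. We run it by successively drawing $B_{i}\sim\Bin(M_{i},p_{i})$, with both functions evaluated at $(n,z,B_{1},\dots,B_{i-1})$. Call $(n,z)$ \emph{admissible} if this almost surely meets only integer values of $M_{i}$. In that case put $H(n,z)=\mathbb{E}\,F(n,z,B_{1},\dots,B_{k})$.

\begin{lemma}\label{lem:chain}
For every chain and almost every $z$, the values $H(n_{l},z_{l})$ converge along every admissible sequence with $n_{l}\to\infty$ and $z_{l}\to z$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $e$ at once. The case $k=0$ is Lemma \ref{lem:omin}. For $k\geq1$, write $M=M_{1}$, $p=p_{1}$ and $V=Mp(1-p)$. We form shorter chains by the substitutions
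\[
b_{1}=Mp+y\sqrt{V},\qquad b_{1}=b,\qquad b_{1}=M-b.
\]
The first has parameter $(z,y)$. The other two have parameter $z$ and are formed for each $b\in\mathbb{N}$. By the induction hypothesis, Fubini's theorem and Lemma \ref{lem:omin}, almost every $z$ has three properties. The conclusion holds for the first chain at $(z,y)$ for almost every $y$. It holds at $z$ for all the other chains. Finally, $M$, $p$, $Mp$ and $M(1-p)$ have limits in $[0,\infty]$ at $(\infty,z)$. Fix such a $z$ and an admissible sequence.

Suppose that $Mp$ and $M(1-p)$ both tend to infinity. Then so does $V$, and $Y_{l}=(B_{1}-Mp)/\sqrt{V}$ converges in distribution to a standard normal variable $Y$. Couple these variables so that $Y_{l}\to Y$ almost surely. If $H'$ belongs to the first shorter chain, then $H(n_{l},z_{l})=\mathbb{E}\,H'(n_{l},z_{l},Y_{l})$. As $Y$ has a density, the integrand converges almost surely, and dominated convergence applies.

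Suppose next that $Mp$ has a finite limit. Then $B_{1}$ converges in distribution, to a Poisson variable if $M\to\infty$ and to a binomial variable otherwise. For every $b$ of positive limit probability, the sequence is eventually admissible for the chain with $b_{1}=b$, and the expectation of that chain converges. Hence $H(n_{l},z_{l})$ converges. If $M(1-p)$ has a finite limit, the same argument applies to $M-B_{1}$. \qed
\end{proof}

\begin{theorem}\label{thm:monadic}
Every monadic adaptive RLR with definable coefficients converges.
\end{theorem}

\begin{proof}
After each symbol, record the truth values of the propositions and the number $N_{\tau}$ of elements with each combination $\tau$ of the unary relations drawn so far. For an element with combination $\tau$, every proportion $\|\psi\|$ is a polynomial in these truth values and the ratios $N_{\tau'}/n$. So the next unary symbol splits each class by a draw from $\Bin(N_{\tau},p_{\tau})$, where $p_{\tau}$ is a definable function of $n$ and the earlier draws. A proposition is likewise a draw from some $\Bin(1,p)$. Given all draws, exchangeability makes the probability of a query a rational function $F$ of $n$ and the draws, which we truncate to $[0,1]$ on other arguments. Lemma \ref{lem:chain} with $e=0$ completes the proof. \qed
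\end{proof}

No bound on the coefficients is needed here. For instance, the theorem covers predicates that are made rare by a coefficient $-\ln n$ on $\top$.

\section{The Expressivity of Steep Rules}

In this section and the next, $g$ is a fixed steep rule and $\varepsilon\in(0,\frac{1}{2}]$ is a rational number witnessing its steepness. We assume no regularity of the gains. Models are built by appending finitely many symbols, so we may intersect all the events that we show to hold w.h.p.

\subsection{Signals and Gates}

\begin{definition}
A \emph{signal} $s(\vec{x})$ is a real linear combination of proportions $\|\psi(\vec{x},\vec{y})\|_{\vec{y}}$. It is \emph{integral} if its coefficients are integers.
\end{definition}

Indicators of quantifier-free formulas are integral signals, and we write $Q^{\pm}=1_{Q}-1_{\neg Q}$. Signals and integral signals are closed under sums and under taking the average $\avg_{y}$ over a variable. They are also closed under products, because $\|\psi\|_{\vec{y}}\,\|\chi\|_{\vec{z}}=\|\psi\wedge\chi\|_{\vec{y}\vec{z}}$ once the aggregated variables have been renamed apart.

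Given a signal $s(\vec{x})$, pad all its tuples $\vec{y}$ to a common length $k\geq1$, and append a symbol $Q(\vec{x})$ whose weights are the coefficients of $s$. We call $Q$ a \emph{gate} for $s$. Its atoms hold with probability $\sigma(Gs(\vec{a}))$, where $G=g_{k}(n)\geq n^{\varepsilon}$. By the union bound, w.h.p.
\begin{equation}\label{eq:gate}
Q(\vec{a})\iff s(\vec{a})>0\qquad\text{for all }\vec{a}\text{ with }|s(\vec{a})|\geq n^{-\varepsilon/2}.
\end{equation}
Weaker signals are passed on in expectation. Given the earlier relations, $Q^{\pm}(\vec{a})$ has mean $\tanh(Gs(\vec{a})/2)$, and
\begin{equation}\label{eq:tanh}
\tanh(t/2)\geq\tfrac{1}{3}\min(t,1)\qquad\text{for }t\geq0.
\end{equation}

\begin{lemma}\label{lem:amp}
Let $s(\vec{x})$ be a signal and $k\geq1$. One can append symbols of arity at most $|\vec{x}|+k$, ending with a symbol $Q(\vec{x})$, such that w.h.p.\ $Q(\vec{a})\iff s(\vec{a})>0$ for all $\vec{a}$ with $|s(\vec{a})|\geq n^{-(k+\varepsilon)/2}$. The coefficients of $s$ are used once as weights, and all other new weights are integers.
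\end{lemma}

\begin{proof}
Let $s_{0}=s$. Let $Q_{j}(\vec{x},\vec{y})$ be a gate for $s_{j}(\vec{x})$ with $k$ unused arguments $\vec{y}$, and put $s_{j+1}=\avg_{\vec{y}}Q_{j}^{\pm}$. W.h.p.\ every $s_{j+1}(\vec{a})$ is within $n^{-k/2}\log n$ of its conditional mean. So $s_{j}(\vec{a})\geq t\geq n^{-(k+\varepsilon)/2}$ implies
\[
s_{j+1}(\vec{a})\geq\tfrac{1}{3}\min(n^{\varepsilon}t,1)-n^{-k/2}\log n\geq\tfrac{1}{4}\min(n^{\varepsilon}t,1),
\]
and symmetrically for negative values. After a bounded number of rounds the signal has absolute value at least $\frac14$ and its original sign. A final gate gives $Q$ by (\ref{eq:gate}). \qed
\end{proof}

For a fair binary symbol $E$ we call $\Delta(x)=\avg_{y}E^{\pm}(x,y)$ its \emph{imbalance}. The values $\Delta(a)$ are independent. They lie on a lattice of spacing $2/n$ and take no value with probability greater than $n^{-1/2}$.

\begin{corollary}\label{cor:exact}
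For every integral signal $s(\vec{x})$ one can append symbols with integer weights, ending with a symbol $Q(\vec{x})$, such that w.h.p.\ $Q(\vec{a})\iff s(\vec{a})>0$ for all $\vec{a}$.
\end{corollary}

\begin{proof}
The values of $s$ lie in $n^{-k}\mathbb{Z}$ for some $k\geq1$. Let $u=\avg_{x}\Delta(x)^{2}$ for an imbalance $\Delta$. The variables $n\Delta(a)^{2}$ have mean $1$ and variance at most $2$, so $nu\to1$ in probability. W.h.p.\ the signal $2s-u^{k}$ therefore has absolute value at least $n^{-k}/2$ everywhere, and is positive exactly where $s$ is. Apply Lemma \ref{lem:amp} with $2k$ in place of $k$. \qed
\end{proof}

\subsection{Threshold Samplers}

Let FOM be first-order logic with the majority quantifier, on the domain $[n]$ with built-in $<$, $+$ and $\times$. The predicate BIT, which reads binary digits, and arithmetic on numbers represented by tuples are first-order definable from these relations (Immerman 1999). FOM defines exactly what can be computed in DLOGTIME-uniform $\mathrm{TC}^{0}$, that is, by uniform threshold circuits of constant depth and polynomial size (Barrington et al.\ 1990). This includes counting, as well as iterated addition, iterated multiplication and division of integers of polynomial length (Hesse et al.\ 2002).

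\begin{definition}
A \emph{threshold sampler} for $\mathcal{L}$ consists of positive integers $k$ and $c$, a bit sequence $\beta=(\beta_{i})_{i\geq1}$, and for each $R\in\mathcal{L}$ an FOM formula $\varphi_{R}$ in a $k$-ary symbol $B$ and a unary symbol $\rel{Adv}$. Its output on $[n]$ is the $\mathcal{L}$-structure defined by the $\varphi_{R}$ when $B$ is uniformly random and $\rel{Adv}=\{i:1\leq i\leq c\log n,\ \beta_{i}=1\}$. The sampler is \emph{advice-free} if $\rel{Adv}$ does not occur.

A sampler \emph{generates} a family $(\mathcal{P}_{n})$ if the total variation distance between its output and $\mathcal{P}_{n}$ tends to $0$. An adaptive RLR over an extension of $\mathcal{L}$ \emph{generates} the family if the same is true of its reduct to $\mathcal{L}$.
\end{definition}

We store a bit sequence in the number
\begin{equation}\label{eq:alpha}
\alpha(\beta)=\sum_{i\geq1}(1+\beta_{i})4^{-i}.
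\end{equation}
For every $t\in\mathbb{N}$, the number $4^{t}\alpha(\beta)$ has distance at least $\frac13$ from the integers, and the base-4 digits of its integer part give $\beta_{1},\dots,\beta_{t}$.

\begin{theorem}\label{thm:capture}
For an exchangeable family, the following are equivalent.
\begin{enumerate}
\item It is generated by a threshold sampler.
\item For every steep rule $g$, it is generated by a $g$-RLR.
\item It is generated by an ordinary RLR.
\item It is generated by an adaptive RLR of power type.
\end{enumerate}
The equivalence persists if the sampler is required to be advice-free, the weights in 2 and 3 to be integers, and all $w$ and $\gamma$ in 4 to be rational.
\end{theorem}

\begin{proof}
The implications from 2 to 3 and from 3 to 4 are immediate.

\emph{1 implies 2.} Take five fair binary symbols with imbalances $\Delta_{1},\dots,\Delta_{5}$. Two given elements agree in all five with probability $O(n^{-5/2})$, so w.h.p.\ no two elements do. By Corollary \ref{cor:exact} we can define the lexicographic order $<$ of these vectors, and hence equality. Identify each element with its rank. We then have the integral signals
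\[
\iota(x)=\|y<x\|_{y}=x/n\qquad\text{and}\qquad\nu=\|x=y\|_{x,y}=1/n.
\]
The relations $x+y=z$ and $xy=z$ are the zero sets of $\iota(x)+\iota(y)-\iota(z)$ and of $\iota(x)\iota(y)-\nu\iota(z)$. Existential and majority quantification of a formula $\psi$ ask whether $\|\psi\|_{y}$ and $2\|\psi\|_{y}-1$ are positive. Thus Corollary \ref{cor:exact} lets us append, for any FOM formula in the existing symbols, a symbol that agrees with it w.h.p.

Next we define $\rel{Adv}$, if it occurs. Let $t=\lfloor c\log n\rfloor$ and $l=2c+1$, and let $l$-tuples represent the numbers $j<n^{l}$. Then $j/n^{l}=\sum_{i=1}^{l}\nu^{i-1}\iota(x_{i})$ is an integral signal, and $4^{t}/n^{l}$ is the proportion of tuples in an FOM-definable relation. The signal $(\alpha(\beta)4^{t}-j)/n^{l}$ has absolute value at least $n^{-l}/3$, so Lemma \ref{lem:amp} gives us its sign for every $j$. From this relation, $\lfloor4^{t}\alpha(\beta)\rfloor$ and then $\rel{Adv}$ are first-order definable.

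Finally, take a new fair symbol $B$ and append each $R\in\mathcal{L}$ so that it agrees with $\varphi_{R}$. W.h.p.\ the $\mathcal{L}$-reduct is the output of the sampler, relabelled by the rank function. The rank function is independent of $B$ and $\mathcal{P}_{n}$ is exchangeable, so the relabelling does not increase the distance to $\mathcal{P}_{n}$.

\emph{4 implies 1.} Let $r$ be the largest arity in the model. Let $\beta$ interleave the binary digits of the fractional parts of all $w$ and $\gamma$; their integer parts are built into the formulas. If these numbers are rational, no advice is needed. For rational $t$ with $|t|=O(\log n)$, the first $n$ Taylor terms give $e^{t}$ up to $n^{-\omega(1)}$, and their sum can be computed in FOM. Trying polynomially many candidates then gives $\ln n$ to any inverse polynomial accuracy. So each coefficient $w\exp(\gamma\ln n)$ can be computed to any such accuracy from $O(\log n)$ digits.

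The proportions are obtained by counting and division. After truncating the argument of $\sigma$ at $\pm(r+2)\ln n$, we can therefore compute the conditional probability of each atom from the earlier relations up to $O(n^{-r-1})$. Decide the atom by comparing this value with a random number made of $(r+1)\lceil\log n\rceil$ unused bits of $B$. There are $O(n^{r})$ atoms, so the total variation error is $O(1/n)$. The number of symbols is fixed, so the whole procedure is given by FOM formulas. \qed
\end{proof}

\begin{corollary}\label{cor:emulate}
The family of every DA-RLR and of every mixed RLR is generated by an ordinary RLR.
\end{corollary}

\begin{example}
Ordinary RLRs with integer weights generate uniformly random linear orders, by sorting random keys, and sparse random graphs with edge probability $1/n$. They also generate the family in which a proposition holds exactly when $n$ is prime. By Theorem \ref{thm:flat}, no DA-RLR generates this last family.
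\end{example}

\section{Universality with Binary Relations}

Lemma \ref{lem:amp} suppresses noise by raising the arity. With binary symbols it resolves a unary signal only down to $n^{-(1+\varepsilon)/2}$, whereas one domain element contributes $1/n$, and it cannot be applied to binary signals at all. We proceed differently. We give the elements real coordinates, let elements with similar coordinates pool their atoms, and use the pooled atoms to count a small set exactly. This count marks an evenly spaced grid in the coordinates, on which we can do arithmetic.

Throughout this section $\theta=n^{-\varepsilon/4}$. \emph{Independent copies} of a construction are copies that use disjoint sets of symbols.

\subsection{Coordinates and Small Sets}

\begin{definition}
A \emph{coordinate} is a signal $\rho(x)=\|Q(x,y)\|_{y}$ such that w.h.p., for every interval $I\subseteq[0,1]$, the proportion of elements $a$ with $\rho(a)\in I$ is $|I|+O(\theta)$.
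\end{definition}

Amplifying an imbalance directly would risk saturation, since we have no upper bound on the gain. We amplify differences instead, which drives the signal towards its own rank.

\begin{lemma}\label{lem:coord}
There is a binary $g$-RLR with integer weights that has a coordinate.
\end{lemma}

\begin{proof}
Call a unary signal \emph{$\ell$-spread} if every closed interval of length $\ell$ contains its values at no more than $\theta n$ elements. Let $\ell_{0}=\theta n^{-1/2}/2$. An imbalance $\Delta(a)$ falls into a given interval of length $\ell_{0}$ with probability at most $\theta/2$. Only the intervals starting at its $n+1$ possible values matter, so by Hoeffding's inequality $\Delta$ is $\ell_{0}$-spread w.h.p.

Suppose that $s$ is $\ell$-spread with $\ell\geq\ell_{0}$. Let $Q(x,y)$ be a gate for $s(x)-s(y)$ and put $s'(x)=\|Q(x,y)\|_{y}$. W.h.p.\ every $s'(a)$ is within $n^{-1/2}\log n$ of $f(s(a))$, where
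\[
f(t)=\frac{1}{n}\sum_{b}\sigma\big(G(t-s(b))\big).
\]
Consider any set $S$ of more than $\theta n$ elements, and let $t_{1}$ and $t_{2}$ be the least and greatest value of $s$ on $S$. Then $t_{2}-t_{1}>\ell$. For $b\in S$, both $t_{2}-s(b)$ and $s(b)-t_{1}$ are non-negative, and one of them exceeds $\ell/2$. By (\ref{eq:tanh}),
\[
\sigma\big(G(t_{2}-s(b))\big)-\sigma\big(G(t_{1}-s(b))\big)\geq\sigma(G\ell/2)-\tfrac12\geq\tfrac{1}{12}\min(n^{\varepsilon}\ell,1).
\]
For $b\notin S$ this difference is non-negative. So two values of $s'$ on $S$ differ by at least
\[
\tfrac{\theta}{12}\min(n^{\varepsilon}\ell,1)-2n^{-1/2}\log n>\ell':=\tfrac{\theta}{13}\min(n^{\varepsilon}\ell,1),
\]
where we used $\theta n^{\varepsilon}\ell_{0}=n^{(\varepsilon-1)/2}/2$. Hence $s'$ is $\ell'$-spread, and $\ell'\geq\ell_{0}$.

As $\theta n^{\varepsilon}=n^{3\varepsilon/4}$, a bounded number of rounds leads from $\Delta$ to a $(\theta/13)$-spread signal $s$. Perform one more round and let $\rho=s'$. Since $2n^{-\varepsilon/2}\leq\theta/13$, (\ref{eq:gate}) shows that for each $a$ the atom $Q(a,b)$ agrees with $s(b)<s(a)$ for all but at most $\theta n$ elements $b$. So if the elements are listed by increasing $s$, the $i$-th has $\rho=i/n+O(\theta)$. \qed
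\end{proof}

Take independent copies $\rho_{1},\dots,\rho_{K}$ of a coordinate. Given their multisets of values, exchangeability shows that the values are assigned to the elements by independent uniform permutations. Apply Hoeffding's inequality for sampling without replacement to the polynomially many choices of $K$ intervals of ranks. We find that w.h.p., for every box $I\subseteq[0,1]^{K}$,
\begin{equation}\label{eq:box}
\tfrac{1}{n}\,\big|\{a:(\rho_{1}(a),\dots,\rho_{K}(a))\in I\}\big|=\mathrm{vol}(I)+O(\theta).
\end{equation}

\begin{lemma}\label{lem:small}
For every integer $M\geq4/\varepsilon$ there is a binary $g$-RLR with integer weights and a unary symbol $W$ such that w.h.p.\ $\|W\|\asymp n^{-1/(2M)}$.
\end{lemma}

\begin{proof}
Take a coordinate $\rho$ and an independent imbalance $\Delta$. Obtain $W$ from Lemma \ref{lem:amp} with $k=1$, applied to $s(x)=\Delta(x)-\rho(x)^{M}$. W.h.p.\ $W$ lies between the two sets $\{a:s(a)>\pm n^{-(1+\varepsilon)/2}\}$. Given $\rho$, the elements belong to either set independently. By the Berry--Esseen theorem, $a$ does so with probability $\Pr(Z>\sqrt{n}\,\rho(a)^{M})+O(n^{-\varepsilon/2})$, where $Z$ is standard normal. The main term is monotone in $\rho(a)$. Hoeffding's inequality and the definition of a coordinate therefore give, w.h.p.,
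\[
\|W\|=\int_{0}^{1}\Pr(Z>\sqrt{n}\,t^{M})\,dt+O(\theta).
\]
The integral is asymptotic to $n^{-1/(2M)}\,\mathbb{E}[\max(Z,0)^{1/M}]$, and $\theta=o(n^{-1/(2M)})$. \qed
\end{proof}

\subsection{Arithmetic on a Grid}

\begin{lemma}\label{lem:grid}
For every $K\geq1$ there are a $\delta>0$ and a binary $g$-RLR with integer weights that has coordinates $\rho_{1},\dots,\rho_{K}$, an integral signal $\xi$ without free variables, a quantifier-free formula $\rel{Code}(x)$, and random integers $m_{0}$ and $m$ as follows. Given $m_{0}$, the distribution of $m$ is $\Bin(m_{0},\frac12)$, and w.h.p.:
\begin{enumerate}
\item $m\asymp m_{0}\asymp n^{\delta}$, $\xi\asymp m^{-10}$ and $\theta=O(\xi^{K+10})$.
\item For every $a$ satisfying $\rel{Code}$ there is a unique $\vec{j}\in\{0,\dots,m\}^{K}$ with $|\rho_{i}(a)-j_{i}/m|<4\xi$ for all $i$. We say that $a$ \emph{codes} $\vec{j}$.
\item Every $\vec{j}\in\{0,\dots,m\}^{K}$ is coded by at least $2\xi^{K+1}n$ elements.
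\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Scales and anchors.} Choose an integer $M\geq2(K+10)/\varepsilon$, take $W$ from Lemma \ref{lem:small}, and put $\xi=\|W\|$ and $\eta=\xi^{3}$. Then $\theta=O(\xi^{K+10})$. Consequently, (\ref{eq:gate}) applies to all signal values of order at least $\xi^{K+9}$, and the error in (\ref{eq:box}) is negligible for boxes of at least that volume. We use both facts without further mention.

Let $A_{0}$ be the intersection of $20M-1$ independent copies of the set from Lemma \ref{lem:small} with parameter $10M$, and let $m_{0}=|A_{0}|$. Given their sizes, these copies are independent uniform subsets. So $m_{0}$ has conditional mean $\asymp n^{\delta}$ with $\delta=1/(20M)$. Its conditional variance is at most its mean, since memberships are negatively correlated. Let $A$ be the intersection of $A_{0}$ with a new fair unary relation, and let $m=|A|$. Chebyshev's inequality gives property 1. We call the elements of $A$ \emph{anchors}.

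Take two new independent coordinates $p$ and $q$, and define the step function
\[
F(t)=\tfrac{1}{m}\,|\{a\in A:q(a)\leq t\}|\qquad(t\in\mathbb{R}).
\]
Given its size, $A$ is a uniform subset independent of $q$ and $\xi$. As $m^{2}\xi^{1/2}\to0$, w.h.p.\ the numbers $0$, $1$ and $q(a)$ for $a\in A$ have mutual distances at least $\xi^{1/2}$. Then $F$ takes each value $j/m$, for $0\leq j\leq m$, on a subinterval of $[0,1]$ of length at least $\xi^{1/2}$.

\emph{Reading the step function.} Fix $e\in\{-1,1\}$ and write $p_{e}=p+e\xi$. We construct a unary symbol that compares $p_{e}(z)$ with $F(q(z))$. For $i\geq1$ let
\begin{align*}
D_{i}^{+}&=\{z:p_{e}(z)+i\eta\leq F(q(z)-i\eta)\},\\
D_{i}^{-}&=\{z:p_{e}(z)-i\eta\geq F(q(z)+i\eta)\}.
\end{align*}
Let $\rel{Below}(y,z)$ be a gate for $q(z)-q(y)$. The number of anchors $y$ with $\rel{Below}(y,z)$ lies between $mF(q(z)-\eta)$ and $mF(q(z)+\eta)$. Hence the integral signal
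\[
s_{0}(z)=\|A(y)\wedge\rel{Below}(y,z)\|_{y}-p_{e}(z)\,\|A\|
\]
is at least $\eta/n$ on $D_{1}^{+}$ and at most $-\eta/n$ on $D_{1}^{-}$.

Let $\rel{Near}(z,z')$ be a gate for $3\eta^{2}-(p(z)-p(z'))^{2}-(q(z)-q(z'))^{2}$. It holds if both coordinates differ by at most $\eta$, and only if both differ by at most $2\eta$. So every $z$ has at least $\eta^{2}n/2$ neighbours $z'$. Since $F$ is monotone, all neighbours of an element of $D_{i+2}^{\pm}$ lie in $D_{i}^{\pm}$. Now let $Q_{j}(z,y)$ be a gate for $s_{j}(z)$, and put
\[
s_{j+1}(z)=\avg_{z',y}\ 1_{\rel{Near}(z,z')}\,Q_{j}^{\pm}(z',y).
\]
This is an average of $n^{2}$ conditionally independent terms, so w.h.p.\ it is within $n^{-1}\log n$ of its conditional mean for every $z$. If $s_{j}\geq t\geq\eta/n$ on $D_{2j+1}^{+}$, then on $D_{2j+3}^{+}$ we obtain from (\ref{eq:tanh})
\[
s_{j+1}\geq\tfrac{\eta^{2}}{6}\min(n^{\varepsilon}t,1)-n^{-1}\log n\geq\tfrac{\eta^{2}}{7}\min(n^{\varepsilon}t,1),
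\]
because $\eta^{3}n^{\varepsilon}\geq\theta n^{\varepsilon}=n^{3\varepsilon/4}$. The same holds with opposite signs on the sets $D^{-}$. Each round multiplies the bound by at least $n^{\varepsilon/2}$ until it reaches $\eta^{2}/7$, where it stays. So for a constant $J$ depending only on $\varepsilon$, a gate $\rel{Under}_{e}(z)$ for $s_{J}$ is true on $D_{2J+1}^{+}$ and false on $D_{2J+1}^{-}$.

\emph{The grid.} Let $\rel{Strip}(z)$ be $\rel{Under}_{-1}(z)\wedge\neg\rel{Under}_{1}(z)$. Call $z$ \emph{regular} if $q(z)$ has distance more than $(2J+1)\eta$ from $q(a)$ for every anchor $a$. The proportion of irregular elements is $O(m\eta)=o(\xi^{2})$. For regular $z$, the formula $\rel{Strip}(z)$ is true if $|p(z)-F(q(z))|\leq\xi/2$ and false if $|p(z)-F(q(z))|\geq2\xi$.

Take new independent coordinates $\rho_{1},\dots,\rho_{K}$. Let $\rel{Close}_{i}(x,z)$ be a gate for $2\xi^{2}-(\rho_{i}(x)-p(z))^{2}$. It is true at distance at most $\xi$ and false at distance at least $2\xi$. Let $\rel{Grid}_{i}(x)$ be a gate for
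\[
\|\rel{Strip}(z)\wedge\rel{Close}_{i}(x,z)\|_{z}-\xi^{2}.
\]
If $|\rho_{i}(x)-j/m|\leq\xi/2$ for some $j\in\{0,\dots,m\}$, the proportion counts every regular $z$ with $F(q(z))=j/m$ and $|p(z)-j/m|\leq\xi/2$. These conditions hold on a box of area at least $\xi^{3/2}/4$, so $\rel{Grid}_{i}(x)$ is true. If $\rho_{i}(x)$ has distance at least $4\xi$ from every $j/m$, only irregular $z$ are counted, so $\rel{Grid}_{i}(x)$ is false.

Let $\rel{Code}$ be the conjunction of the $\rel{Grid}_{i}$. Property 2 follows, with uniqueness because $m\xi\to0$. Each $\vec{j}$ is coded by all elements of a box of volume at least $(\xi/2)^{K}$, which gives property 3. \qed
\end{proof}

A single element now stands for a whole tuple of numbers, so unary symbols can hold arithmetical relations of any arity. Let $\mathcal{N}_{m}^{\beta}$ be the structure on $\{0,\dots,m\}$ with the relations $<$, $+$, $\times$ and $\rel{Adv}=\{i\geq1:4^{i}\leq m,\ \beta_{i}=1\}$.

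\begin{proposition}\label{prop:sim}
For each $R\in\mathcal{L}$, let $\varphi_{R}$ be a first-order formula in the language of $\mathcal{N}_{m}^{\beta}$ with one free variable for each argument of $R$. One can compute a $g$-RLR $T_{\alpha}$ over an extension of $\mathcal{L}$ by at most binary symbols, whose weights are integers except for one weight $\alpha$, with the following property. There are $m_{0}$, $m$ and $\delta$ as in Lemma \ref{lem:grid} such that, for all $\beta$ and $k$, the $\mathcal{L}$-structure that $T_{\alpha(\beta)}$ induces on $[k]$ is at total variation distance $o(1)$ from the following one. Draw $m$, draw independent uniform labels $\lambda(0),\dots,\lambda(k-1)\in[m]$, and let
\[
R(a_{1},\dots,a_{r})\iff\mathcal{N}_{m}^{\beta}\models\varphi_{R}(\lambda(a_{1}),\dots,\lambda(a_{r})).
\]
The weight $\alpha$ is absent if $\rel{Adv}$ does not occur.
\end{proposition}

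\begin{proof}
For $R$ of arity $r$, let $\varphi_{R}'$ be $\varphi_{R}(v_{1},\dots,v_{r})\wedge\bigwedge_{i\leq r}v_{r+i}=v_{i}+1$. We first rewrite these formulas. The order, the number $1$ and multiplication are definable from the homogeneous equations
\[
u_{1}=u_{2},\qquad u_{1}+u_{2}=u_{3},\qquad u_{1}u_{2}=u_{3}u_{4}.
\]
By (\ref{eq:alpha}), $\rel{Adv}$ is definable from the relation $\rel{Cut}(u,u')$, which says that $u'$ is a power of $4$ and $u<\alpha(\beta)u'$. Choose $K$ so large that the rewritten formulas, and a definition of the powers of $4$, use only $v_{1},\dots,v_{K}$. Reserving two variables, we can arrange that $\rel{Cut}$ occurs only as $\rel{Cut}(v_{K-1},v_{K})$.

Apply Lemma \ref{lem:grid}. For every subformula $\varphi$ we construct a quantifier-free formula $\hat{\varphi}(x)$ such that, whenever $a$ codes $\vec{j}$, $\hat{\varphi}(a)$ holds if and only if $\mathcal{N}_{m}^{\beta}\models\varphi(\vec{j})$. Boolean connectives are carried over unchanged.

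Let $\varphi$ be one of the homogeneous equations, written as $P=0$. Then $P(\rho_{1}(a),\dots,\rho_{K}(a))$ is $O(\xi)$ if $P(\vec{j})=0$, and has absolute value at least $m^{-2}-O(\xi)$ otherwise. Since $\xi\asymp m^{-10}$, a gate for $\xi-P(\rho_{1}(x),\dots,\rho_{K}(x))^{2}$ serves as $\hat{\varphi}$.

If $j_{K}$ is a power of $4$, then $|\alpha(\beta)j_{K}-j_{K-1}|/m\geq1/(3m)$. So a gate for $\alpha\rho_{K}(x)-\rho_{K-1}(x)$, conjoined with the formula for powers of $4$, represents $\rel{Cut}$. This is the only use of the weight $\alpha$.

For quantifiers, let $\rel{Eq}_{l}(x,z)$ be a gate for $\xi-(\rho_{l}(x)-\rho_{l}(z))^{2}$. On codes it expresses equality of the $l$-th entries. We represent $\exists v_{i}\,\varphi$ by a gate for
\[
\Big\|\rel{Code}(z)\wedge\hat{\varphi}(z)\wedge\bigwedge_{l\neq i}\rel{Eq}_{l}(x,z)\Big\|_{z}-\xi^{K+1}.
\]
This is correct because the proportion is at least $2\xi^{K+1}$ if there is a witness and $0$ otherwise.

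Finally, take one more independent coordinate $\rho_{0}$ and put $\lambda(a)=\lfloor m\rho_{0}(a)\rfloor$. Let $\rel{Lt}_{i}(x,z)$ be a gate for $\rho_{i}(z)-\rho_{0}(x)$, and let $R(x_{1},\dots,x_{r})$ be a gate for
\[
\Big\|\rel{Code}(z)\wedge\widehat{\varphi_{R}'}(z)\wedge\bigwedge_{i\leq r}\big(\neg\rel{Lt}_{i}(x_{i},z)\wedge\rel{Lt}_{r+i}(x_{i},z)\big)\Big\|_{z}-\xi^{K+1}.
\]
If every $\rho_{0}(a_{i})$ has distance at least $5\xi$ from the multiples of $1/m$, then $R(\vec{a})$ holds exactly when $\varphi_{R}$ holds of the labels. Given $m$, $\xi$ and the multiset of values of $\rho_{0}$, its values on $[k]$ are a uniform sample without replacement. So they satisfy the distance condition with probability $1-O(m\xi)$, and their labels are within $O(m\theta+1/n)$ of being independent and uniform on $[m]$. Both errors tend to $0$.

All parameters and numbers of rounds were determined by $\varepsilon$ and the formulas, so the construction is effective. \qed
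\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:universal}
Let $g$ be a steep rule.
\begin{enumerate}
\item There is a binary $g$-RLR with integer weights in which the probability of a proposition has limit inferior $0$ and limit superior $1$.
\item From a Turing machine one can compute a binary $g$-RLR with integer weights in which the probability of a proposition tends to $1$ if the machine halts on empty input, and to $0$ otherwise.
\item For every signature $\mathcal{L}$ there is a $g$-RLR $T_{\alpha}$, over an extension of $\mathcal{L}$ by at most binary symbols and with integer weights except for one weight $\alpha$, such that every projective family over $\mathcal{L}$ is the limit of the $\mathcal{L}$-reduct of $T_{\alpha}$ for some $\alpha\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three parts are applications of Proposition \ref{prop:sim}. Using BIT, a first-order formula can check that the binary digits of a number encode a computation of a given machine.

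For 1, use the sentence saying that $\lfloor\log\log m\rfloor$ is even. W.h.p.\ $\log\log m=\log\log n+\log\delta+o(1)$. The deterministic part tends to infinity with increments tending to $0$, so it comes arbitrarily close to both $\frac12$ and $\frac32$ modulo $2$ for infinitely many $n$.

For 2, use the sentence saying that some number encodes a halting computation. It holds for all large $m$ if the machine halts, and for no $m$ otherwise.

For 3, let $(\mathcal{P}_{t})$ be a projective family. For each $t\geq1$ choose a list of $\mathcal{L}$-structures on $[t]$, of some length $L_{t}$ and with repetitions allowed, whose uniform distribution is within $1/t$ of $\mathcal{P}_{t}$ in total variation. Let $\beta$ be the concatenation of these lists in a fixed self-delimiting encoding that writes out every structure. Let $t=t(m)$ be the index of the last list that ends within the first $\log\log m$ bits. This function is non-decreasing and unbounded, and both $t$ and $L_{t}$ are at most $\log m$.

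Let $\varphi_{R}(v_{1},\dots,v_{r})$ say that $R(v_{1}\bmod t,\dots,v_{r}\bmod t)$ holds in the structure at position $m\bmod L_{t}$ of list $t$. Decoding takes time polynomial in $\log\log m$, so for large $m$ the whole computation is encoded by one number below $m$. Hence $\varphi_{R}$ is first-order, and it does not depend on the family.

Condition on $m_{0}\asymp n^{\delta}$. The mass function of $m$ is unimodal with maximum $O(m_{0}^{-1/2})$. Each set $\{m:t(m)=t\}$ is an interval, and its residue classes modulo $L_{t}$ interlace, so their masses differ by $O(m_{0}^{-1/2})$. There are at most $(\log m_{0})^{2}$ pairs of an index $t$ and a residue. So up to an error $o(1)$, the selected structure has distribution $\mathcal{P}_{t}$ given $t$, and $t\to\infty$ in probability.

Given $m$, the residues modulo $t$ of $k$ independent labels are within $kt/m$ of uniform. Up to another error $o(1)$, they therefore define an injection $[k]\to[t]$ that is independent of the selected structure given $t$. By projectivity, the structure pulled back to $[k]$ has distribution $\mathcal{P}_{k}$ up to $o(1)$. \qed
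\end{proof}

\begin{theorem}\label{thm:class}
Let $g$ be a definable scaling rule and $r\in\mathbb{N}$. All $g$-RLRs of arity at most $r$ converge if and only if $r\leq1$ or $g$ is flat. In every other case, the three conclusions of Theorem \ref{thm:universal} hold within arity $r$, the third for all $\mathcal{L}$ of arity at most $r$.
\end{theorem}

\begin{proof}
The coefficients of a $g$-RLR are definable. Theorem \ref{thm:monadic} covers $r\leq1$, and Theorem \ref{thm:flat} covers flat rules. A definable rule that is not flat is steep, so Theorem \ref{thm:universal} covers the rest. \qed
\end{proof}

\section{Discussion}

We now relate the classification to the saturation seen in earlier examples and to the practical choice of a scaling.

\subsection{Generic Weights}

Our gates compare nearly equal quantities, which requires weights that cancel exactly. For models of power type, some condition of this kind is necessary for convergence to fail. The next proposition is the counterpart for RLRs of the results on non-critical parameters by Koponen (2020) and Adam-Day et al.\ (2023), and it rests on the same idea.

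\begin{proposition}\label{prop:generic}
Fix the formulas of an adaptive RLR and real exponents $\gamma_{i}$. For Lebesgue-almost all weights $\vec{w}$, the model with coefficients $w_{i}n^{\gamma_{i}}$ converges.
\end{proposition}

\begin{proof}
The \emph{type} of a tuple of distinct elements lists the truth values of the atoms on it, including the propositions. We prove the following by induction on the symbols. The distribution of the propositions converges. Moreover, for each type $\tau$ and each extension $\tau'$ by one element there is a constant $\kappa$ such that w.h.p.\ every tuple of type $\tau$ has $(\kappa+o(1))n$ extensions of type $\tau'$, uniformly in the tuple, and none if $\kappa=0$. By exchangeability, this implies convergence.

Consider an atom $R(\vec{a})$ of the next symbol. Split the groundings of $\psi_{i}(\vec{a},\vec{y}_{i})$ by their pattern of equalities and their type. By the induction hypothesis, their number is either $0$ or $(\pi_{i}+o(1))n^{h_{i}}$ with $\pi_{i}>0$. The alternative and the constants depend only on the earlier weights and on the equality pattern and type of $\vec{a}$. The argument of $\sigma$ is thus a sum of terms $w_{i}(\pi_{i}+o(1))n^{e_{i}}$.

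If no exponent $e_{i}$ is positive, the probability of $R(\vec{a})$ tends uniformly to a limit in $(0,1)$. Otherwise let $e>0$ be the largest exponent, and exclude the hyperplane $\sum_{e_{i}=e}w_{i}\pi_{i}=0$. The argument then has a fixed sign and order $n^{e}$, so w.h.p.\ all these atoms take one prescribed value.

Given the earlier relations, the new atoms that involve different extension elements of a fixed tuple are independent. Hoeffding's inequality gives the induction claim, with the old $\kappa$ multiplied by the limit probabilities of the required values of these atoms. A factor is $0$ only if a prescribed value is violated, and then there is no extension. For each choice of earlier weights we excluded finitely many hyperplanes, whose coefficients are Borel functions of those weights. By Fubini's theorem, the excluded set is null. \qed
\end{proof}

The exceptional set does contain models with integer weights. Furthermore, our constructions use only a lower bound on the gain, so they survive when all weights at a node are multiplied by a positive constant. If the formulas at each node share one parameter in fixed ratios, convergence can therefore fail for all positive values of the parameters.

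\subsection{Choosing a Scaling}

Weitk\"amper (2021a) treats the choice between counts and proportions as a question about the application. Corollary \ref{cor:emulate} shows that, once auxiliary relations are allowed, scaling adds no asymptotic expressivity. Its benefit is the guarantee of Theorem \ref{thm:flat}, which holds uniformly for bounded weights and which no steep rule provides.

The classification also bears on the proposal of Jain et al.\ (2010) to learn the scaling from data. For a model with $d$ symbols, definable gains of order $o(n^{1/(2d)})$ are safe by Theorem \ref{thm:flat}. If the structure of the model is unrestricted, no positive exponent is safe, however small.

\section{Conclusion}

We have determined which definable scalings of relational logistic regression guarantee asymptotic probabilities. Outside the monadic case, the proportional weights of DA-RLRs are the largest that do, up to a factor $n^{o(1)}$. Every larger definable scaling supports arbitrary computation and has all projective families among its limits. For ordinary and mixed RLRs, the possible behaviours on large domains are exactly those of threshold samplers.

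The models that witness universality are large and show their behaviour only on very large domains. It would be interesting to know how few layers suffice for a given gain, and which families can be generated in total variation when the arity of the auxiliary relations is bounded. Multi-sorted domains whose sorts grow at different rates are another natural case, since a gain can then be flat with respect to one sort and steep with respect to another.

\end{document}
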